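# A parametric algorithm for optimizing arbitrary functions over polytopes without short edges

Claude

*Autonomous unpublished manuscript*

**Abstract** Let an arbitrary function on a finite set $S\subset\mathbb R^n$ be perturbed by a Gaussian linear function whose weight decreases from infinity to zero. We prove that the squared jumps of the minimizer have expected sum at most four times the mean square Gaussian width of $S$, whatever the function. Consequently, on a polytope of Euclidean diameter $R$ whose edges have length at least $\ell$, a randomized, nonmonotone simplex method reaches an exact optimum after at most $8nR^2/\ell^2$ edges in expectation. The exponent of $R/\ell$ is optimal already in dimension three. A second variant needs no prior scaling. Its expected number of edges is polynomial in the number of inequalities and in the largest ratio of a chord to a parallel edge. These bounds do not depend on the objective function. They count nondegenerate pivots only.

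**Keywords** Nonlinear optimization · Simplex method · Shadow vertex rule · Parametric optimization · Gaussian width

## 1 Introduction and formulation of the main result

Let $S\subset\mathbb R^n$ be finite and let $f:S\to\mathbb R$ be arbitrary. Our subject is the number of local moves needed to solve

$$\min\{f(x):x\in S\}.\tag{1.1}$$

Chubanov [9] approaches (1.1) by adding linear functions to $f$. He assumes that each $y\in S$ comes with a vector $c_y$ such that $0<\mu^-\le c_y^T(x-y)\le\mu^+$ for all $x\ne y$. His scaling algorithm makes

$$O\Big(\frac{\mu^+}{\mu^-}\log\frac{\mu^+(f(x^0)-OPT)}{\mu^-\gamma}\Big)\tag{1.2}$$

calls to an augmentation oracle, where $x^0$ is the initial solution and $\gamma$ separates distinct values of $f$. For linear programs, this yields a simplex method governed by the ratio $\beta/\alpha$ of the largest to the smallest positive component of a vertex.

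Both factors in (1.2) can be large for very simple polytopes. The logarithm depends on the objective function. The first factor is large as soon as one vertex is almost flat. For example, the pentagon with vertices $(0,0)$, $(2,0)$, $(2,1)$, $(1,1+\varepsilon)$, $(0,1)$ has $\mu^+/\mu^-\ge1/\varepsilon$ for every choice of the vectors $c_y$. We show that neither factor is needed: it suffices that the edges are not short.

Throughout, $\xi$ is a standard Gaussian vector and $\|\cdot\|$ is the Euclidean norm. For a compact set $X\subset\mathbb R^n$, put

$$W_X(h)=\max_{x,y\in X}h^T(x-y),\qquad \omega(X)=\big(\mathbb E\,W_X(\xi)^2\big)^{1/2}.$$

Clearly,

$$\operatorname{diam}X\le\omega(X)\le\sqrt n\,\operatorname{diam}X.\tag{1.3}$$

Given $g\in\mathbb R^n$, we call a sequence $x^0,\dots,x^k$ in $S$ a *$g$-path for $f$* if $f$ strictly decreases along it and, for each $j\ge1$, there is $t>0$ such that both $x^{j-1}$ and $x^j$ minimize $tf(x)-g^Tx$ over $S$.

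**Theorem 1.1** *For every finite set $S\subset\mathbb R^n$ and every $f:S\to\mathbb R$,*

$$\mathbb E\,\max\sum_j\|x^j-x^{j-1}\|^2\le4\,\omega(S)^2,$$

*where the maximum is taken over all $\xi$-paths for $f$.*

The parameter $t$ ranges over the whole half-line, and $f$ may take values on exponentially many scales. The bound is nevertheless independent of $f$.

For a polytope $P$, define the *chord ratio*

$$\chi(P)=\max\{\lambda:\ \lambda(x-y)\in P-P\text{ for some edge }[x,y]\text{ of }P\}.$$

Thus no chord is more than $\chi(P)$ times as long as an edge parallel to it. This number is an affine invariant. It is at most $\mu^+/\mu^-$, at most $\beta/\alpha$, and at most $k$ for a polytope with vertices in $\{0,\dots,k\}^n$. It is also at most the ratio of the diameter to the shortest edge in any norm. For the pentagon above it stays bounded as $\varepsilon\to0$.

**Theorem 1.2** *Consider the minimization of an arbitrary linear function over a polytope $P$, starting from a given vertex.*

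(i) *If $P\subset\mathbb R^n$ has Euclidean diameter $R$ and all its edges have length at least $\ell$, then a randomized simplex method reaches an optimum after at most $8nR^2/\ell^2$ edges in expectation.*

(ii) *If $P=\{x\in\mathbb R^n:Ax=b,\ x\ge0\}$, then a randomized simplex method reaches an optimum after $O(n^6\chi^2\log(n\chi))$ edges in expectation, where $\chi=\chi(P)$. The method is given neither $\chi$ nor a scaling of the variables.*

(iii) *For all integers $p\ge1$ and $k\ge4$, there is a $3p$-dimensional polytope with $\chi\le2k$ and $R/\ell\le3k\sqrt p$ in which two vertices are at least $p\lfloor k^2/16\rfloor$ edges apart.*

We work with exact real arithmetic and allow sampling of Gaussian variables. As in [9, 14], we count changes of the vertex and do not count degenerate pivots. For nondegenerate programs with $\chi$ polynomial in $n$, part (ii) gives an expected number of arithmetic operations that is polynomial in $n$ alone. The methods may increase the objective function on the way; see [6] for obstructions to monotone paths in lattice polytopes.

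Our pivot rule is the parametric, or shadow vertex, rule of Gass and Saaty [12]. Routing it through a random objective is an established idea [1, 2, 10, 13]. The closest result in terms of edge lengths is due to Black and Criado [7]. Adapting the perimeter argument of Kelner and Spielman [13], they bound the expected size of a shadow by $O(\sqrt nR/\ell)$ when *both* directions of projection are random. To solve a given program, one direction must be the given objective. Such semi-random shadows are analyzed in [1, 2, 13] for randomly perturbed constraints. For general polytopes, they are subject to the lower bounds of Black and Xue [8].

Polynomial bounds independent of the objective were known for bounded $\beta/\alpha$ (Kitahara and Mizuno [14]), for wide normal cones (Dadush and Hähnle [10]), and for lattice polytopes (Del Pia and Michini [11], Black [5]). We are not aware of such a bound that assumes only long edges. A strongly polynomial algorithm for general linear programming has recently been announced [15]; our concern here is with algorithms that follow edges.

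For sets of bounded integer vectors, the number of steps of a $\xi$-path can be bounded using the results on Pareto optima of Beier, Röglin, Rösner and Vöcking [4]. Their argument treats one coordinate at a time and uses that it takes few values. Our proof instead uses Gaussian integration by parts, which is familiar from the analysis of perturbed leaders in online learning [3]. The additional idea is to weight the identity by the optimality gap, which makes it integrable over all values of $t$.

Section 2 proves a general form of Theorem 1.1 that also covers Chubanov's vectors $c_y$. Sections 3 and 4 apply it to arbitrary functions, and Sections 5 and 6 prove Theorem 1.2. In Section 7 we replace the assumption on edges by a random perturbation of the right-hand sides.

## 2 Length of a parametric path

Fix a function $\Phi:S\to\mathbb R$ and vectors $c_y\in\mathbb R^n$, $y\in S$, such that

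$$d(y,x):=\Phi(x)-\Phi(y)+c_y^T(x-y)\ge0\qquad\forall x,y\in S.\tag{2.1}$$

Let $C=\{c_y:y\in S\}$. The setting of [9] corresponds to $\Phi=0$. The choice $\Phi(x)=\|x\|^2$, $c_y=-2y$ is available for every $S$ and gives

$$d(y,x)=\|x-y\|^2,\qquad\omega(C)=2\omega(S).\tag{2.2}$$

In all cases,

$$(c_y-c_x)^T(x-y)=d(y,x)+d(x,y)\ge0.\tag{2.3}$$

The *length* of a $g$-path is $\sum_jd(x^{j-1},x^j)$. Let $L(g)$ be the largest length of a $g$-path for $f$.

For $x\in S$, define the cell

$$K_x=\{h\in\mathbb R^n:\ x\text{ minimizes }f(z)-h^Tz\text{ over }z\in S\}.$$

The full-dimensional cells are the domains of linearity of a piecewise linear concave function. They therefore tile $\mathbb R^n$ facet to facet. Write $x\sim y$ if $K_x$ and $K_y$ are distinct full-dimensional cells with a common facet, and denote this facet by $F_{xy}$. For $t>0$, the point $x$ minimizes $tf(z)-g^Tz$ exactly when $g\in tK_x$.

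Call $g$ *generic* if the values $g^Tx$, $x\in S$, are distinct and there is no $t$ for which $tf(x)-g^Tx$ takes the same value at three affinely independent points. The nongeneric vectors lie in finitely many hyperplanes. Indeed, for affinely independent $x,y,z$, the map $g\mapsto(g^T(x-y),g^T(x-z))$ is onto $\mathbb R^2$, and a triple tie confines its value to a fixed line.

**Lemma 2.1** *Let $g$ be generic.*

(i) *For all but finitely many $t>0$, the function $tf(x)-g^Tx$ has a unique minimizer $x_t$. As $t$ increases, $x_t$ runs through a $g$-path $x^0,\dots,x^k$ of length $L(g)$.*

(ii) *A pair $(y,x)$ with $f(y)>f(x)$ is a step of this path if and only if $x\sim y$ and $g\in tF_{xy}$ for some $t>0$.*

*Proof* The affine functions $t\mapsto tf(x)-g^Tx$ are distinct. The pieces of their lower envelope on $(0,\infty)$ belong to points $x^0,\dots,x^k$ with decreasing values of $f$, and these points form a $g$-path.

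At the $j$th breakpoint, all minimizers are collinear. On them, $f$ coincides with $g^Tx/t$ up to a constant, so it is affine and injective. Hence they lie in the segment $[x^{j-1},x^j]$.

Every step of any other $g$-path lies in one of these segments and has the same direction. The steps within a segment do not overlap, since $f$ decreases. If $z\in S$ lies strictly between $y$ and $x$, then (2.3) gives

$$d(y,x)-d(y,z)-d(z,x)=(c_y-c_z)^T(x-z)\ge0,$$

because $x-z$ is a positive multiple of $z-y$. Together with $d\ge0$, this proves (i).

Suppose that $(y,x)$ is a step, with breakpoint $t$. For $h$ close to $g/t$, only the minimizers at the breakpoint can minimize $f(z)-h^Tz$. Since $f$ is affine on them, $K_x$ and $K_y$ contain the two halves of a small ball about $g/t$. Thus $x\sim y$ and $g\in tF_{xy}$.

Conversely, let $x\sim y$ and $g\in tF_{xy}$. Then $t$ is a breakpoint, and both $x$ and $y$ are minimizers at $t$. A minimizer in the interior of the corresponding segment has its cell in a hyperplane, again because $f$ is affine on the minimizers. So $x$ and $y$ are the endpoints. ∎

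**Theorem 2.1** *Assume (2.1). Let $g=\bar g+\xi$, where $\bar g\in\mathbb R^n$ is fixed. For every $f:S\to\mathbb R$,*

$$\mathbb E\,L(g)\le\big(2\omega(S)+W_S(\bar g)\big)\,\omega(C).$$

*Proof* Let $x^*$ minimize $f$. We may assume that $f(x^*)=0$. Replacing $c_y$ by $c_y-c_{x^*}$ and $\Phi(x)$ by $\Phi(x)+c_{x^*}^Tx$ changes neither $d$ nor $\omega(C)$. So we may also assume that $c_{x^*}=0$. By (2.3) and (1.3),

$$0\le\Phi(x)-\Phi(x^*)=d(x^*,x)\le\omega(S)\omega(C)\qquad\forall x\in S.$$

The terms containing $\Phi$ telescope along the path of Lemma 2.1. Hence, for generic $g$,

$$L(g)\le\omega(S)\omega(C)+T(g),\qquad T(g):=\sum_jc_{x^{j-1}}^T(x^j-x^{j-1}).\tag{2.4}$$

Let $\varrho$ be the density of $g$. For $x\sim y$ and $t>0$, put

$$\rho_{xy}(t)=\frac1{\|x-y\|}\int_{tF_{xy}}\varrho,$$

where the integral is taken with respect to $(n-1)$-dimensional measure.

If $f(y)>f(x)$, the sets $tF_{xy}$ lie in parallel hyperplanes at distance $t(f(y)-f(x))/\|x-y\|$ from the origin. By Lemma 2.1(ii) and Fubini's theorem,

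$$\Pr\big[(y,x)\text{ is a step}\big]=(f(y)-f(x))\int_0^\infty\rho_{xy}(t)\,dt.\tag{2.5}$$

Now fix $t>0$. We have $\nabla\varrho(g)=-(g-\bar g)\varrho(g)$. The outer unit normal of a full-dimensional cell $tK_y$ at the facet $tF_{xy}$ is $(x-y)/\|x-y\|$. The divergence theorem for the field $\varrho\,c_y$ on this cell gives

$$\mathbb E\big[-\xi^Tc_y\cdot\mathbf 1_{\{g\in tK_y\}}\big]=\sum_{x:\,x\sim y}\rho_{xy}(t)\,c_y^T(x-y).$$

There is no contribution from infinity, because $\varrho$ is Gaussian. Multiplying by $f(y)$ and summing over the cells, we obtain

$$\mathbb E\big[-f(x_t)\,\xi^Tc_{x_t}\big]=\sum_{\{x,y\}:\,x\sim y}\rho_{xy}(t)\,\big(f(y)c_y-f(x)c_x\big)^T(x-y).\tag{2.6}$$

Name the points of each pair so that $f(y)\ge f(x)$. Since $f\ge0$, inequality (2.3) yields

$$\begin{aligned}\big(f(y)c_y-f(x)c_x\big)^T(x-y)&=(f(y)-f(x))\,c_y^T(x-y)+f(x)\,(c_y-c_x)^T(x-y)\\&\ge(f(y)-f(x))\,c_y^T(x-y).\end{aligned}$$

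The last expression vanishes for pairs with $f(y)=f(x)$. We substitute it into (2.6), integrate over $t$, and use (2.5):

$$\mathbb E\,T(g)\le\int_0^\infty\mathbb E\big[-f(x_t)\,\xi^Tc_{x_t}\big]\,dt\le\mathbb E\Big[W_C(\xi)\int_0^\infty f(x_t)\,dt\Big].\tag{2.7}$$

The second inequality holds because $0\in C$, so that $|\xi^Tc_y|\le W_C(\xi)$.

It remains to bound the inner integral. The function $v(t)=\min_{x\in S}(tf(x)-g^Tx)$ has derivative $f(x_t)$ away from its breakpoints. Moreover, $v(0)=-\max_{x\in S}g^Tx$ and $v(t)\le-g^Tx^*$ for all $t$. Therefore

$$\int_0^\infty f(x_t)\,dt\le W_S(g)\le W_S(\xi)+W_S(\bar g).$$

This also shows that the integrals in (2.7) converge absolutely. By the Cauchy–Schwarz inequality, $\mathbb E\,T(g)\le\omega(C)(\omega(S)+W_S(\bar g))$. The theorem follows from (2.4). ∎

Theorem 1.1 is the case $\bar g=0$ with the choice (2.2).

For sparse vectors, the width depends on $n$ only logarithmically. The following estimate is standard.

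**Lemma 2.2** *Let $1\le m\le n$, and let $\tau$ be the sum of the $m$ largest of $|\xi_1|,\dots,|\xi_n|$. Then $\mathbb E\,\tau^2\le2m^2\ln(en/m)$. In particular, if every vector in $X\subset[-\beta,\beta]^n$ has at most $m$ nonzero components, then*

$$\omega(X)^2\le8\beta^2m^2\ln(en/m).$$

*Proof* For every $s\ge0$, the Cauchy–Schwarz inequality gives

$$\tau^2\le m\Big(ms+\sum_i\max\{\xi_i^2-s,0\}\Big).$$

Since $\Pr[\xi_i^2>u]\le e^{-u/2}$, each term of the sum has expectation at most $2e^{-s/2}$. Take $s=2\ln(n/m)$. The second claim follows from $W_X(\xi)\le2\beta\tau$. ∎

## 3 Parametric algorithm

Let every $x\in S$ have a neighborhood $N(x)\subseteq S$ containing $x$. We call $N$ *exact* for a function if every $x$ that minimizes the function over $N(x)$ also minimizes it over $S$. We assume:

$$N\text{ is exact for }sf(x)+h^Tx\text{ for all }s\ge0\text{ and }h\in\mathbb R^n.\tag{3.1}$$

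This is the condition used for the greedy algorithm in [9, Sect. 4], applied to the displayed class of functions. It holds, in particular, when $f$ is linear and $N$ is given by adjacency in a polytope.

The algorithm is built from the following procedure for two functions $\varphi,\psi$ on $S$.

**Procedure** $\mathrm{Walk}(\varphi,\psi)$. Start at a minimizer $x$ of $\varphi$. While some $y\in N(x)$ has $\psi(y)<\psi(x)$, move to such a point $y$ with the smallest ratio

$$s=\frac{\varphi(y)-\varphi(x)}{\psi(x)-\psi(y)}.$$

Thus a move requires a ratio test over the neighborhood, which is more than a bare augmentation oracle provides.

**Lemma 3.1** *Let $N$ be exact for $\psi$ and for all $\varphi+s\psi$, $s\ge0$. In each move, the ratio $s$ is nonnegative and both $x$ and $y$ minimize $\varphi+s\psi$ over $S$. The procedure stops at a minimizer of $\psi$.*

*Proof* Suppose that $x$ minimizes $\varphi+s_0\psi$ for some $s_0\ge0$. Initially, this holds with $s_0=0$. Then the chosen ratio satisfies $s\ge s_0$.

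Consider the function $\varphi+s\psi$. Neighbors with a smaller value of $\psi$ are no better than $x$, by the choice of $s$. The remaining neighbors are no better than $x$ because $s\ge s_0$. By exactness, $x$ is a minimizer, and $y$ has the same value. This completes the induction.

Since $\psi$ decreases, the procedure stops. It does so at a local, and hence global, minimizer of $\psi$. ∎

We call the following the *parametric algorithm*.

**Input:** A point $z\in S$ and a vector $a$ such that $z$ is the unique minimizer of $a^Tx$ over $S$.

**Output:** An optimal solution of (1.1).

1. Draw a standard Gaussian vector $g$.
2. Starting at $z$, run $\mathrm{Walk}(a^Tx,\,-g^Tx)$.
3. Starting at the point reached, run $\mathrm{Walk}(-g^Tx,\,f)$ and return the last point.

By Lemma 3.1, the output is optimal for every vector $g$. Randomness affects only the running time.

**Theorem 3.1** *Assume (2.1) and (3.1). Let $\mu>0$ be a lower bound on $d(x,y)$ and $d(y,x)$ for all $x\in S$ and $y\in N(x)\setminus\{x\}$. Then the expected number of moves of the parametric algorithm is at most*

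$$\frac{4\,\omega(S)\,\omega(C)}{\mu}.$$

*In particular, if distinct neighbors are at distance at least $\ell$, it is at most $8\,\omega(S)^2/\ell^2$.*

*Proof* Every ratio $s$ in Step 2 is positive, since $a^Tx$ has only one minimizer. Hence $a^Tx$ strictly increases, and the ends of each move minimize $ta^Tx-g^Tx$ with $t=1/s$. Read backwards, Step 2 is a $g$-path for $a^Tx$.

A zero ratio in Step 3 would mean that $g^Tx=g^Ty$ for distinct $x,y\in S$, which has probability zero. So Step 3 is almost surely a $g$-path for $f$.

Each move has length at least $\mu$. Apply Theorem 2.1 to both paths, and use (2.2) for the last claim. ∎

*Remark.* Suppose that the task is to maximize a perturbed linear function $(\bar g+\xi)^Tx$. Then Step 2 with $g=\bar g+\xi$ already solves it, and does so monotonically. By Theorem 2.1, it takes at most $2\omega(S)(2\omega(S)+W_S(\bar g))/\ell^2$ moves in expectation.

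## 4 Pareto optimal solutions

Because Theorem 2.1 is uniform in $f$, it also controls solutions that minimize no weighted sum of $f$ and $-g^Tx$. Call $x\in S$ *Pareto optimal* if there is no $y\ne x$ in $S$ with $f(y)\le f(x)$ and $g^Ty\ge g^Tx$.

**Corollary 4.1** *Let distinct points of $S$ be at distance at least $\ell$, let $f$ be arbitrary, and let $g=\bar g+\xi$. The expected number of Pareto optimal solutions is at most*

$$1+\frac{2\omega(S)\big(2\omega(S)+W_S(\bar g)\big)}{\ell^2}.$$

*Proof* Number the points of $S$ in nondecreasing order of $f$. For $M>1$, let $f_M$ take the value $M^i$ at the $i$th point. The Pareto optimal solutions $y^1,\dots,y^k$ for $f_M$, listed in this order, do not depend on $M$. They include those for $f$.

Almost surely, the values $g^Tx$ are distinct. In that case, the numbers

$$t_j=\frac{g^T(y^{j+1}-y^j)}{f_M(y^{j+1})-f_M(y^j)}$$

are positive and, for all sufficiently large $M$, decreasing in $j$. Then $y^j$ and $y^{j+1}$ minimize $t_jf_M(x)-g^Tx$ over the Pareto optimal solutions, and hence over $S$. So $y^k,\dots,y^1$ is a $g$-path for $f_M$. With the choice (2.2), its length is at least $(k-1)\ell^2$. Apply Theorem 2.1 and Fatou's lemma as $M\to\infty$. ∎

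For example, let $S$ consist of 0–1 vectors with at most $m$ ones. Let the profits be $\bar p+\sigma\xi$, where $\bar p\in[-1,1]^n$ and $0<\sigma\le1$. By Lemma 2.2, the expected number of Pareto optimal solutions is $O(m^2\log(en/m)/\sigma)$. The general bound for binary vectors in [4] is quadratic in $n$, although it allows more general noise.

The width in Theorem 1.1 cannot be replaced by the diameter. Let $S$ consist of the $n$ unit vectors, with $f(e_i)=M^i$. The Pareto optimal solutions are the records of the sequence $\xi_1,\dots,\xi_n$, and their expected number is $1+\frac12+\dots+\frac1n$. By the preceding proof, the left-hand side in Theorem 1.1 is $\Omega(\log n)$ for large $M$. On the other hand, $\operatorname{diam}S=\sqrt2$ and $\omega(S)^2\le8\ln(en)$.

## 5 Optimization over vertex sets of polytopes

From now on, $S$ is the vertex set of a polytope $P$, the function $f(x)=c^Tx$ is linear, and $N$ is given by adjacency. The parametric algorithm is then a shadow vertex simplex method. For $a$ we can take the sum of the inner normals of the inequalities that are tight at the initial vertex.

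Theorem 3.1 and (1.3) prove Theorem 1.2(i). They also give the following affine version.

**Corollary 5.1** *Let $P\subset\mathbb R^n$ be full-dimensional. There is a linear change of coordinates, depending only on $P$, after which the parametric algorithm traverses at most $8n^2\chi(P)^2$ edges in expectation, for every linear objective and every initial vertex.*

*Proof* The body $P-P$ is centrally symmetric. By John's theorem, we can choose coordinates in which it contains the unit ball and lies in the ball of radius $\sqrt n$. Then $R\le\sqrt n$. For each edge $[x,y]$ we have $(x-y)/\|x-y\|\in P-P$, so $\|x-y\|\ge1/\chi(P)$. ∎

The dependence on $\chi$ in this corollary cannot be improved by any method that follows edges.

*Proof of Theorem 1.2(iii)* Put $J=\lfloor k^2/16\rfloor$ and $r_j=\cos(\pi/k)^{-2j}$ for $j=0,\dots,J$. The function $-\ln(\cos\theta)/\theta^2$ increases on $(0,\pi/2)$. Comparison with $\theta=\pi/4$ gives $1\le r_j\le2$.

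Let $Q_j$ be the regular $k$-gon in the plane whose vertices have radius $r_j$ and angles $(2i+j)\pi/k$, $i=1,\dots,k$. The inradius of $Q_{j+1}$ exceeds $r_j$, so $Q_j$ lies in the interior of $Q_{j+1}$. For large $M$, let $P$ be the convex hull of the layers $Q_j\times\{M^{j-J}\}$.

Let $i<j<l$. A segment from layer $i$ to layer $l$ reaches the height of layer $j$ after at most a fraction $1/M$ of its length. For large $M$, it therefore passes through the relative interior of layer $j$. A face containing this segment would contain the whole layer, so the segment is not an edge.

Thus every edge joins vertices of the same layer or of consecutive layers. A path from the bottom face to the top face has at least $J$ edges.

The ends of an edge have radii at least $1$, and their angles differ by at least $\pi/k$. Their horizontal distance is therefore at least $\sin(\pi/k)\ge2/k$. The horizontal projection of $P$ has diameter at most $4$. Hence $\chi(P)\le2k$, $R\le5$, and we can take $\ell=2/k$.

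Finally, take the product of $p$ copies of $P$. This preserves $\chi$ and $\ell$, multiplies $R$ by $\sqrt p$, and multiplies the graph diameter by $p$. ∎

Now let the polytope be in standard form:

$$P=\{x\in\mathbb R^n:\ Ax=b,\ x\ge0\},\qquad A\in\mathbb R^{m\times n},\quad1\le m\le n.\tag{5.1}$$

Write $\mathbf 1_{Z(y)}$ for the characteristic vector of the zero components of $y$. A vertex $y$ is the only point of $P$ that vanishes on these components, so it is the unique minimizer of $\mathbf 1_{Z(y)}^Tx$.

**Corollary 5.2** *If the positive components of all vertices of (5.1) lie in $[\alpha,\beta]$, then the parametric algorithm traverses at most*

$$32\,m^2\ln(en/m)\,\frac\beta\alpha$$

*edges in expectation.*

*Proof* Take $\Phi=0$ and, following [9], $c_y=\mathbf 1_{Z(y)}$. Then $d(y,x)\ge\alpha$ for distinct vertices. Every vertex has at most $m$ nonzero components, and so does every vector $\mathbf 1-c_y$. Lemma 2.2 gives $\omega(S)\omega(C)\le8\beta m^2\ln(en/m)$. Apply Theorem 3.1. ∎

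The corresponding bound in [9] is linear in $m$, but it has a logarithmic factor involving $\|c\|_1$ and the subdeterminants of $A$. The bound $O(nm\frac\beta\alpha\log\frac{m\beta}\alpha)$ of [14] is free of these quantities, but it is linear in $n$. Corollary 5.2 is free of them and logarithmic in $n$.

## 6 Simplex method without prior scaling

Corollary 5.1 presupposes suitable coordinates. We now let the algorithm learn a scaling from the edges it traverses.

Let $P$ be the polytope (5.1), and assume that it is not a point. Let

$$u_i=\max_{x\in P}x_i-\min_{x\in P}x_i$$

be the range of the $i$th variable, and put

$$\kappa=\max_{[x,y]\text{ an edge}}\ \ \min_{i:\,x_i\ne y_i}\ \frac{u_i}{|x_i-y_i|}.$$

In other words, every edge changes some nonconstant variable by at least a fraction $1/\kappa$ of its range.

**Observation 6.1** $1\le\chi(P)\le\kappa\le n\chi(P)/2$.

*Proof* The first inequality is trivial. If $\lambda(x-y)\in P-P$, then $\lambda|x_i-y_i|\le u_i$ for all $i$, which gives the second.

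For the third, choose for each variable a point of $P$ maximizing it, and let $w$ be the average of these $n$ points. Then $w_i\ge u_i/n$. If the edge $[x,y]$ attains $\kappa$, then $\kappa|x_i-y_i|\le u_i$ for all $i$. Hence both points $w\pm\frac\kappa n(x-y)$ lie in $P$, and $2\kappa/n\le\chi(P)$. ∎

The algorithm maintains a guess $K$ for $\kappa$. For each variable, it also maintains a finite set $\mathcal U_i$ of conjectured upper bounds on $u_i$. Short edges produce new conjectures, and large displacements refute them.

**Input:** The data $A,b,c$ and a vertex of $P$.

**Output:** A vertex minimizing $c^Tx$ over $P$.

1. Set $K:=1$ and $\mathcal U_i:=\emptyset$ for all $i$.
2. Let $z$ be the current vertex. Put $U_i:=\min\mathcal U_i$ and $D:=\operatorname{diag}(1/U_i)$, where $\min\emptyset=\infty$ and $1/\infty=0$. Draw a new standard Gaussian vector $\xi$.
3. Run Steps 2 and 3 of the parametric algorithm from $z$, with $a=\mathbf 1_{Z(z)}$ and $g=D\xi$. After each move from $x$ to $y$, interrupt the run in either of the following cases.
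   - (a) Some $i$ satisfies $|y_i-z_i|>U_i$. Delete $U_i$ from $\mathcal U_i$ for one such $i$.
   - (b) Case (a) does not apply, and $|y_i-x_i|<U_i/(2K)$ for all $i$. Insert $K|y_i-x_i|$ into $\mathcal U_i$ for every $i$ with $y_i\ne x_i$.
4. If the run ends without interruption, return the current vertex.
5. If case (b) has occurred more than $n(1+\log_2K)$ times for the present $K$, double $K$ and empty all sets $\mathcal U_i$. In either event, go to Step 2.

We refer to one execution of Steps 2–5 as a *round*. All rounds together form a walk along the edges of $P$.

**Theorem 6.1** *The algorithm returns an optimal vertex. The expected number of edges it traverses is*

$$O\big(nm^3\log(en/m)\,\kappa^2\log(2\kappa)\big).$$

*Proof* An uninterrupted round ends at an optimum by Lemma 3.1. We bound the number of rounds first and their length afterwards.

Suppose that $K\ge\kappa$. Let $V_i$ be the smallest element of $\mathcal U_i$ that is at least $u_i$, with $V_i=\infty$ if there is none. Case (a) deletes only numbers smaller than $u_i$, so $V_i$ never increases. Every inserted number is at most $Ku_i$, so a finite $V_i$ lies in $[u_i,Ku_i]$.

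In case (b), the definition of $\kappa$ provides an index $i$ with

$$0<u_i\le K|y_i-x_i|<U_i/2\le V_i/2.$$

Thus $V_i$ either becomes finite or drops by more than a factor of two. This can happen at most $1+\log_2K$ times for each $i$. Consequently, $K$ is never doubled once $K\ge\kappa$, and $K<2\kappa$ throughout.

Now fix any value of $K$. By Step 5, case (b) occurs at most $n(1+\log_2K)+1$ times. The columns of $A$ corresponding to the variables that are positive in the interior of an edge have a one-dimensional kernel. So at most $m+1$ variables change along an edge, and case (b) inserts at most $m+1$ numbers. Each occurrence of case (a) deletes one. Hence there are $O(nm\log(2K))$ rounds with this value of $K$, whatever the random choices.

Consider one round, and condition on everything that precedes it. Put

$$S'=\{x\in S:\ |x_i-z_i|\le U_i\text{ for all }i\},\qquad\bar S=\{Dx:x\in S'\}.$$

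For $x\in S'$, the vector $D(x-z)$ lies in $[-1,1]^n$ and has at most $2m$ nonzero components. In the notation of Lemma 2.2, $W_{\bar S}(\xi)\le4\tau$. Therefore

$$\omega(\bar S)^2\le32m^2\ln(en/m).\tag{6.1}$$

Disregard the interrupting move, if there is one. Every remaining move has both ends $x,y$ in $S'$ and satisfies $\|Dx-Dy\|\ge1/(2K)$.

Consider those remaining moves that belong to $\mathrm{Walk}(-g^Tx,c^Tx)$. Almost surely, $\xi^Tw$ takes distinct values on $\bar S$, so their ratios $t$ are positive. By Lemma 3.1, the ends of such a move minimize $tc^Tx-\xi^TDx$ over $S$, and hence over $S'$. Define

$$\bar f(w)=\min\{c^Tx:\ x\in S',\ Dx=w\},\qquad w\in\bar S.$$

Since $t>0$, each end $x$ satisfies $\bar f(Dx)=c^Tx$, and $Dx$ minimizes $t\bar f(w)-\xi^Tw$ over $\bar S$. The images of these moves therefore form a $\xi$-path for $\bar f$.

The same argument applies to $\mathrm{Walk}(a^Tx,-g^Tx)$, read backwards and with $a$ in place of $c$. Neither $\bar S$ nor the two functions on it depend on $\xi$. By Theorem 1.1 and (6.1), the conditional expected number of moves in the round is at most

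$$1+2\cdot(2K)^2\cdot4\,\omega(\bar S)^2=O\big(K^2m^2\log(en/m)\big).$$

Multiply by the bound on the number of rounds and sum over the powers of two $K<2\kappa$. ∎

Since $m\ln(en/m)\le n$, Theorem 6.1 and Observation 6.1 prove Theorem 1.2(ii). A polytope given by inequalities is affinely isomorphic to the set of its slack vectors. The result therefore applies to it as well, with $n$ equal to the number of inequalities.

## 7 Perturbed right-hand sides

The assumption on edge lengths can be dropped if the right-hand sides are perturbed. Let the inequalities $a_i^Tx\le b_i$, $i=1,\dots,q$, with $\|a_i\|=1$, define a nonempty polytope in $\mathbb R^n$. Let $r_1,\dots,r_q$ be independent exponential variables with mean $\eta$, also independent of $g$, and put

$$P_r=\{x:\ a_i^Tx\le b_i+r_i,\ i=1,\dots,q\}.$$

This type of perturbation, and the estimate of edge lengths in the following proof, go back to Kelner and Spielman [13].

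**Corollary 7.1** *For every fixed linear objective $c^Tx$, the expected number of pivots in Step 3 of the parametric algorithm on $P_r$ is at most*

$$\frac{e\,q^2}{\eta^2}\,\mathbb E\,\omega(P_r)^2.$$

*Proof* Almost surely, $P_r$ is full-dimensional, the inequalities tight at each vertex are linearly independent, and $g$ is generic for its vertex set. In particular, no pivot is degenerate.

For a set $I$ of $n-1$ linearly independent inequalities, let $G_I(r)$ be the face on which they are tight. Almost surely, the nonempty faces $G_I(r)$ are precisely the edges, each occurring once.

Let $E_I$ be the event that $g-tc$ lies in the cone generated by the vectors $a_i$, $i\in I$, for some $t>0$. No three vertices are collinear. Hence a nonempty $G_I(r)$ is a step of the path in Lemma 2.1 exactly when $E_I$ occurs, and every pivot is such a step. The event $E_I$ does not depend on $r$.

Add $\eta/q$ to each $r_j$ with $j\notin I$. This turns a nonempty face $G_I(r)$ into a segment of length at least $2\eta/q$. It decreases the density of $r$ by a factor of at most $e$. Therefore

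$$\Pr[G_I(r)\ne\emptyset]\le e\,\Pr[G_I(r)\text{ has length at least }2\eta/q].$$

Multiply by $\Pr[E_I]$ and sum over $I$. The expected number of pivots is at most $e$ times the expected number of steps of length at least $2\eta/q$. By Theorem 1.1, applied for each fixed $r$, the latter number is at most $(q/(2\eta))^2\cdot4\,\mathbb E\,\omega(P_r)^2$. ∎

The same bound holds for Step 2 if the vector $a$ is chosen independently of $r$. The analysis in [1] has a better dependence on $q$ and $\eta$, but it solves the problem up to an optimality tolerance. Corollary 7.1 follows the path to the exact optimum over $P_r$.

## 8 Conclusions

We have bounded the expected length of a Gaussian parametric path by a quantity that does not depend on the function being minimized. For arbitrary functions with neighborhoods satisfying (3.1), this gives an exact algorithm whose expected number of moves depends only on the width of the feasible set and the distance between neighbors. For linear programs, it gives a simplex method whose expected number of nondegenerate pivots is polynomial in the number of inequalities and the chord ratio.

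These results do not give a polynomial pivot rule for all linear programs, since the chord ratio is unbounded and degenerate pivots are not counted. We also do not know whether a deterministic local rule achieves comparable bounds, or whether the factor $n^2$ in Corollary 5.1 can be lowered to the factor $n$ required by Theorem 1.2(iii).

## References

1. Bach, E., Black, A.E., Huiberts, S., Kafer, S.: Beyond smoothed analysis: analyzing the simplex method by-the-book. arXiv:2510.21613 (2025)
2. Bach, E., Huiberts, S.: Optimal smoothed analysis of the simplex method. In: Proceedings of FOCS (2025)
3. Abernethy, J., Lee, C., Sinha, A., Tewari, A.: Online linear optimization via smoothing. In: Proceedings of COLT (2014)
4. Beier, R., Röglin, H., Rösner, C., Vöcking, B.: The smoothed number of Pareto-optimal solutions in bicriteria integer optimization. Math. Program. 200 (2023)
5. Black, A.E.: Small shadows of lattice polytopes. In: Proceedings of SODA (2023)
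6. Black, A.E.: Monotone diameters of lattice polytopes. arXiv:2609.08647 (2026)
7. Black, A.E., Criado, F.: Random shadows of fixed polytopes. arXiv:2406.06936 (2024)
8. Black, A.E., Xue, L.: Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628 (2026)
9. Chubanov, S.: A scaling algorithm for optimizing arbitrary functions over vertices of polytopes. Math. Program. 190, 89–102 (2021)
10. Dadush, D., Hähnle, N.: On the shadow simplex method for curved polyhedra. Discrete Comput. Geom. 56 (2016)
11. Del Pia, A., Michini, C.: Short simplex paths in lattice polytopes. Discrete Comput. Geom. 67 (2022)
12. Gass, S., Saaty, T.: The computational algorithm for the parametric objective function. Naval Res. Logist. Q. 2, 39–45 (1955)
13. Kelner, J.A., Spielman, D.A.: A randomized polynomial-time simplex algorithm for linear programming. In: Proceedings of STOC (2006)
14. Kitahara, T., Mizuno, S.: A bound for the number of different basic solutions generated by the simplex method. Math. Program. 137, 579–586 (2013)
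15. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390 (2026)
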